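# Testing Monotonicity on a Sparse Subgraph of the Boolean Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\{0,1\}^n\to\{0,1\}$ is monotone if it decreases along no edge of the Boolean lattice. We ask how far from monotone $f$ can be when this is enforced only on a sparse set of edges, fixed before $f$ is chosen. If each edge is kept independently with probability $\Delta/n$, where $3\le\Delta\le n/2$, then with high probability the largest possible distance is
$$\Theta\Big(\frac1{\sqrt\Delta\,\ln\Delta}+\frac1{\sqrt n}\Big).$$
Thus, for fixed $\epsilon$ and large $n$, a constant number of constraints per point forces every function that obeys them to be $\epsilon$-close to monotone. For integer $3\le\Delta\le n/3$, the same expression gives the best guarantee of any subgraph with out-degrees at most $\Delta$.

We also show that the edge test survives this sparsification. For fixed $\epsilon,\nu>0$ and large $n$, it can be confined to one subgraph of bounded out-degree and still test monotonicity with $O(n^{1+\nu})$ queries.

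## 1 Introduction

This work concerns the local constraints that define monotonicity. Let $G_n$ be the directed graph on $\{0,1\}^n$ with an edge $(x,y)$ whenever $y$ results from $x$ by changing a 0 to a 1. The edge is *violating* for $f:\{0,1\}^n\to\{0,1\}$ if $f(x)>f(y)$. Let $\delta_M(f)$ be the fraction of edges that are violating. Let $\epsilon_M(f)$ be the smallest fraction of values of $f$ that must be changed to make it monotone.

Goldreich, Goldwasser, Lehman and Ron [GGLR98] proved that $\delta_M(f)\ge\epsilon_M(f)/n^3$, so monotonicity can be tested by inspecting random edges. The bound was later improved to $\epsilon_M(f)/n$ [DGLRRS99, GGLRS00].

In that test the function is chosen first and the edges second. We reverse the order. A subgraph $H$ of $G_n$, on the same vertices, is published. An adversary then chooses a function that is *$H$-monotone*, meaning that it has no violating edge in $H$. How sparse can $H$ be if
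$$\mathrm{err}(H)\stackrel{\rm def}=\max\{\epsilon_M(f): f\text{ is $H$-monotone}\}$$
is to be small? We determine the answer up to a constant factor, both for random subgraphs and for the best subgraph of a given out-degree.

### 1.1 Perspective

The authors of [GGLR98] compare their theorem with linearity testing. There the checks can be restricted in advance to a sparse set [BSVW03]. Whenever far functions violate a constant fraction of the checks, such a restriction follows from a union bound over all functions (see [GS10]).

For monotonicity this argument fails. The function $1-x_1$ is $\frac12$-far from monotone and has only $2^{n-1}$ violating edges, whereas there are $2^{2^n}$ functions. The union bound therefore needs a constant fraction of all the edges.

The difficulty goes beyond counting. If $H$ has bounded degree, then for some $i$ it has only $O(2^n/n)$ edges in direction $i$. So $1-x_i$ becomes $H$-monotone once an $O(1/n)$ fraction of the vertices is deleted. We must show that these few violations cannot be *repaired* without making the function nearly monotone.

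### 1.2 The main result

Let $p=\Delta/n$. A *random subgraph with parameter $\Delta$* is drawn from either of two models.

- **Percolation.** Each edge is kept independently with probability $p$.
- **Choice** (for integer $\Delta$). Each vertex independently selects a uniform set of $\Delta$ coordinates and keeps its outgoing edges in those directions. All out-degrees are then at most $\Delta$.

"With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in $\Delta$. Put
$$\rho_n(\Delta)=\frac1{\sqrt\Delta\,\ln\Delta}+\frac1{\sqrt n}.$$
Below, $c$ and $C$ are positive absolute constants, which we have not tried to optimize.

**Theorem 1 (main result).** *Let $3\le\Delta\le n/2$, and let $H$ be a random subgraph with parameter $\Delta$. With high probability,*
$$c\,\rho_n(\Delta)\le \mathrm{err}(H)\le C\rho_n(\Delta).$$

In particular, under percolation $\mathrm{err}(H)\to0$ in probability if and only if $pn\to\infty$. (Values of $\Delta$ outside the stated range follow because adding edges cannot increase $\mathrm{err}$.) Designing the subgraph gains at most a constant factor.

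**Theorem 2.** *Let $2\le\Delta\le n/3$. Every subgraph $H$ with all out-degrees at most $\Delta$ has $\mathrm{err}(H)\ge c\,\rho_n(\Delta)$.*

### 1.3 The edge test on a fixed subgraph

ALGORITHM 1: Given $H$, a number $T$, and oracle access to $f$, repeat $T$ times:

1. Select an edge $(x,y)$ of $H$ uniformly, and query $f(x)$ and $f(y)$.
2. If $f(x)>f(y)$, reject.

Accept if no round rejected.

Monotone functions are always accepted. Let $\delta_H(f)$ be the fraction of edges of $H$ that are violating for $f$.

**Theorem 3.** *Let $3\le\Delta\le n/2$, and let $H$ be a random subgraph with parameter $\Delta$. With high probability, every $f$ with $\epsilon=\epsilon_M(f)\ge C/\sqrt\Delta$ satisfies*
$$\delta_H(f)\ \ge\ \frac{c\,\epsilon^2}{n^{1+C/(\epsilon^2\Delta)}\,\ln n}.$$

For fixed $\epsilon,\nu>0$, a constant $\Delta$ thus makes Algorithm 1 a tester with $T=O(n^{1+\nu})$. If $\Delta=\lceil\epsilon^{-2}\ln n\rceil\le n/2$, then $T=O(\epsilon^{-2}n\ln n)$ suffices. For $\epsilon<1/2$, the functions $1-x_i$ show that $T=\Omega(n)$ is necessary for every $H$.

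### 1.4 Extensions and Open Problems

MATCHED SETS. The analysis in [GGLR98] connects matched sets by paths of $G_n$. Let $A,B$ be disjoint sets with a bijection that maps each point of $A$ to a point of $B$ above it. If $|A|>\mathrm{err}(H)2^n$, then $H$ already contains a directed path from $A$ to $B$. Otherwise, the indicator of the set reachable from $A$ would be $H$-monotone and would violate $|A|$ disjoint comparable pairs.

OTHER RANGES. Every $H$-monotone $f:\{0,1\}^n\to[0,1]$ is within $\mathrm{err}(H)$ of a monotone function in normalized $L_1$ distance. To see this, average monotone approximations of its level sets.

OPEN PROBLEMS. Can a subgraph of bounded out-degree with small $\mathrm{err}$ be constructed explicitly? Can the bound in Theorem 3 be improved to $\Omega(\epsilon/n)$?

### Related Work

We know of no earlier study of $\mathrm{err}(H)$. Our main tool is the robust directed Talagrand inequality of Khot, Minzer and Safra [KMS18], in the form due to Pallavoor, Raskhodnikova and Waingarten [PRW22]. It concerns the full graph $G_n$. Chakrabarty and Seshadhri [CS25] interpret directed isoperimetric inequalities as statements about flows, and Claim 5.1 follows that viewpoint.

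Directed percolation on the cube has been studied for the existence of long increasing paths, where the threshold is $p=e/n$ [FP93, ADEK23]. Here we need paths between all large matched sets at once.

Applying the second moment method to a measure on paths is a classical technique [CD83, BPP98]. In our setting the measure depends on an arbitrary function, and its overlaps must be truncated. The low-degree approximation in Lemma 4 goes back to Bshouty and Tamon [BT96], and the bound on total influence used there appears in [KMS18]. Threshold functions with negative weights, used in Section 4, appear in testing lower bounds such as [CST14].

### Organization

Section 2 fixes notation and states the two main results that we quote. Section 3 proves the upper bound in Theorem 1, together with Theorem 3. Section 4 proves the lower bounds.

## 2 Preliminaries

Let $N=2^n$. Write $|x|$ for the weight of $x$, and $L_k$ for the layer of strings of weight $k$. Edges point upward, which is opposite to the convention in [GGLR98]. The degrees in $G_n$ are $d^+(x)=n-|x|$ and $d^-(x)=|x|$. For paths, $|P|$ and $|P\cap P'|$ count edges.

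Let $\mathrm{dist}(f,g)$ be the fraction of points where $f\ne g$. Let $\mathrm{viol}_H(f)$ be the number of violating edges in $H$. Let $\iota(f)\,nN$ be the number of edges of $G_n$ whose endpoints get different values.

We use three properties shared by the two random models.

- **(R1)** The sets of edges kept out of different vertices are independent.
- **(R2)** $\Pr[E\subseteq H]\le p^{|E|}$ for every edge set $E$, with equality if $E$ is a directed path.
- **(R3)** $\mathbb E\,e^{-|E\cap H|}\le e^{-p|E|/2}$ for every edge set $E$.

For the choice model, (R3) follows from Hoeffding's comparison of sampling with and without replacement.

**Fact A** ([KMS18]; [PRW22, Theorem 2.9]). *There is a constant $c_0\in(0,1]$ with the following property. Assign each violating edge of $f$ in $G_n$ to one of its endpoints, arbitrarily, and let $I(x)$ be the number assigned to $x$. Then $\sum_x\sqrt{I(x)}\ge c_0\,\epsilon_M(f)N$.*

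In a *polymatroidal network*, each vertex has one capacity function on sets of its incoming arcs and one on sets of its outgoing arcs. Both are monotone, submodular and zero on the empty set. A flow is feasible if its total on every such set is at most the capacity of the set.

**Fact B** ([LM82, Has82]). *In a polymatroidal network, the maximum value of a feasible source-to-sink flow equals the minimum cost of a cut. A cut is a vertex set $U$ containing the source and not the sink, with each arc leaving $U$ assigned to one of its endpoints. Its cost is the sum, over all vertices, of the capacity of the set assigned to the vertex.*

## 3 Proof of the Main Technical Result

In this section $n$ is sufficiently large and $e^{50}\le\Delta\le n/2$. For smaller $\Delta$ and large enough $C$, the upper bound in Theorem 1 is trivial and Theorem 3 is vacuous.

The proof rests on two lemmas. The first confines the adversary to the vicinity of a small family of functions that does not depend on $H$. Put $\xi=2000(1/\Delta+1/\sqrt n)$.

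**Lemma 4 (a small approximating family).** *There is a family $\mathcal F$ of at most $\exp(N^{1/10})$ Boolean functions, depending only on $n$ and $\Delta$, such that:*

1. *Every $g\in\mathcal F$ has $\iota(g)\le\xi$.*
2. *With high probability, every $f$ with $\mathrm{viol}_H(f)\le N$ is within distance $\xi$ of a member of $\mathcal F$.*

The second lemma says that a *fixed* far function with small boundary is expensive to repair. For $\kappa>0$, define
$$Y_{g,\kappa}(H)=\min_f\ \{N\cdot\mathrm{dist}(f,g)+\kappa\cdot\mathrm{viol}_H(f)\},$$
where $f$ ranges over all Boolean functions. Let $C_1=(1200/c_0)^2$.

**Lemma 5 (the cost of repairing a fixed function).** *Let $\epsilon=\epsilon_M(g)>0$, and suppose that either*

- *(a) $\epsilon\ge C_1/(\sqrt\Delta\ln\Delta)$ and $\kappa=N^{1/5}$, or*
- *(b) $\alpha=C_1/(\epsilon^2\Delta)\le\frac12$ and $\kappa=4n^{4\alpha}\ln n/(c_0p\epsilon)$.*

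*Then $\mathbb E\,Y_{g,\kappa}(H)\ge(c_0\epsilon/16-\iota(g))N$.*

We first combine the lemmas. In both cases $\kappa\le N^{1/5}$. Changing the edges out of one vertex changes $Y_{g,\kappa}$ by at most $\kappa n$. By (R1) and McDiarmid's inequality,
$$\Pr\big[Y_{g,\kappa}<\mathbb EY_{g,\kappa}-N/n\big]\le\exp\big(-2N/(n^4\kappa^2)\big)\le\exp(-\sqrt N).$$
Take a union bound over $\mathcal F$ and the two cases, and use $1/n\le\xi$. With high probability, every $f$ with $\mathrm{viol}_H(f)\le N$ has some $g\in\mathcal F$ within distance $\xi$, and
$$\kappa\cdot\mathrm{viol}_H(f)\ \ge\ \big(c_0\epsilon_M(g)/16-3\xi\big)N\tag{1}$$
whenever $(g,\kappa)$ satisfies (a) or (b).

**Proof of the upper bound in Theorem 1.** Let $f$ be $H$-monotone. Either $\epsilon_M(g)<C_1/(\sqrt\Delta\ln\Delta)$, or case (a) applies and (1) gives $\epsilon_M(g)\le48\xi/c_0$. Hence $\epsilon_M(f)\le\epsilon_M(g)+\xi=O(\rho_n(\Delta))$. ∎

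**Proof of Theorem 3.** With high probability $H$ has at most $\Delta N$ edges. If $\mathrm{viol}_H(f)>N$, then $\delta_H(f)\ge1/n$ and we are done.

Otherwise take $g$ as above. For $C$ large, $\xi\le4000/\sqrt\Delta\le c_0\epsilon/200$. So $\epsilon_M(g)\ge\epsilon/2$, and case (b) applies to $g$ with $\alpha\le4C_1/(\epsilon^2\Delta)$. By (1),
$$\mathrm{viol}_H(f)\ge\frac{c_0\epsilon N}{64\kappa}\ge\frac{c_0^2\,\epsilon^2\,pN}{512\,n^{4\alpha}\ln n}.$$
Dividing by $\Delta N$ gives the theorem. ∎

### 3.1 Existence of a small approximating family

**Proof of Lemma 4.** For fixed $f$, (R3) and Markov's inequality give
$$\Pr\big[\mathrm{viol}_H(f)\le \tfrac p2\,\mathrm{viol}_{G_n}(f)-N\big]\le e^{-N}.$$
There are $2^N$ functions. So, with high probability, $\mathrm{viol}_H(f)\le N$ implies $\mathrm{viol}_{G_n}(f)\le4N/p$. For such $f$,
$$\iota(f)\,nN=2\,\mathrm{viol}_{G_n}(f)+\sum_xf(x)(2|x|-n)\le 8N/p+N\sqrt n/2.$$
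Here the sum over $x$ equals the sum of $f(y)-f(x)$ over all edges $(x,y)$. Thus $201\,\iota(f)\le\xi$.

Let $F=2f-1$. Its Fourier coefficients satisfy $\sum_S|S|\hat F(S)^2=2n\,\iota(f)$. The Fourier weight above degree $n/100$ is therefore at most $200\,\iota(f)$. Let $g$ indicate where the part of $F$ of degree at most $n/100$ is nonnegative. Then
$$\mathrm{dist}(f,g)\le200\,\iota(f)\le\xi,\qquad \iota(g)\le\iota(f)+\mathrm{dist}(f,g)\le\xi.$$

Let $\mathcal F$ consist of all $g$ with $\iota(g)\le\xi$ that arise by this truncation from some Boolean function. Each is determined by at most $N^{0.09}$ Fourier coefficients, and each coefficient has at most $N+1$ possible values. Hence $|\mathcal F|\le\exp(N^{1/10})$. ∎

### 3.2 The cost of repairing a fixed function

We prove Lemma 5 by constructing, inside $H$, a large flow from the 1's of $g$ to its 0's.

We start with a flow in $G_n$ that is spread out at every vertex. Its paths need not survive in $H$, so we mix it with a uniform upward flow. The uniform flow is weak enough to divert little of the original one. It does, however, give the paths occasional uniformly random steps. Each such step gains a power of $\Delta$ in a second moment calculation, and this is the source of the factor $\ln\Delta$ in Theorem 1.

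The parameters are as follows.

| | $\alpha$ | $\lambda$ | $\beta$ |
|---|---|---|---|
| Case (a) | $1$ | $25/\ln\Delta$ | $8\lambda/\sqrt p$ |
| Case (b) | $C_1/(\epsilon^2\Delta)$ | $1/(2\alpha)$ | $12/\sqrt{\alpha p}$ |

Put $s=\alpha\lambda$, $\gamma=\Delta^{-1/5}$, $\eta=\beta/\sqrt n$ and $\ell=3\sqrt{n\ln n}$. In both cases,
$$s\le\tfrac12,\qquad\gamma^\lambda\le e^{-5},\qquad\beta\ge 8s/\sqrt p,\qquad 1/n\le\eta\le c_0\epsilon/100.\tag{2}$$

Let $B$ be the union of the layers with $|L_k|\ge\eta N/\sqrt n$. The largest layer has size between $N/(2\sqrt n)$ and $N/\sqrt n$, so $B$ is a nonempty band of consecutive layers. The ratio $(|L_0|+\dots+|L_k|)/|L_k|$ increases with $k$, so it is at most $2\sqrt n$ for $k\le n/2$. Hence at most $4\eta N$ vertices lie outside $B$.

By Hoeffding's bound, all weights in $B$ are within $\sqrt{n\ln n}$ of $n/2$. So $d^\pm\ge n/3$ on $B$, and a directed path whose interior lies in $B$ has at most $\ell$ edges.

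#### Step 1: A spread-out flow

**Claim 5.1.** *There is a flow $J\ge0$ on the edges inside $B$, with supplies $a:B\to[0,1]$ supported on $g^{-1}(1)$ and demands $a':B\to[0,1]$ supported on $g^{-1}(0)$, such that:*

1. *Its value $m=\sum_xa(x)=\sum_xa'(x)$ is at least $0.96\,c_0\epsilon N$.*
2. *$\sum_{e\in I}J_e\le\sqrt{|I|}$ for every set $I$ of edges with a common tail or a common head.*

**Proof.** Add to $G_n$ a source with arcs to $g^{-1}(1)$ and a sink with arcs from $g^{-1}(0)$. At every vertex, let the capacity of a set of incoming (or outgoing) arcs be the number of new arcs in it plus the square root of the number of edges of $G_n$ in it.

Given a cut $U$, let $f$ be its indicator on $\{0,1\}^n$. The arcs leaving $U$ are the violating edges of $f$, together with one new arc for each point where $f\ne g$. By Fact A, the cost is at least
$$N\,\mathrm{dist}(f,g)+c_0\epsilon_M(f)N\ge c_0\epsilon N.$$
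Fact B gives a flow of at least this value.

Decompose the flow into paths, and discard those that begin or end at a cube vertex outside $B$. This loses at most $4\eta N\le0.04\,c_0\epsilon N$. □

Let $j(x)$ be the total of $J$ on the edges out of $x$. If $I$ is the set of these edges with $J_e>y$, then $y|I|\le\sqrt{|I|}$, so $I$ carries at most $1/y$. Hence, for $0<t<1$,
$$\sum_{e\text{ out of }x}J_e^{1+t}\le\int_0^\infty t\,y^{t-1}\min\{j(x),1/y\}\,dy=\frac{j(x)^{1-t}}{1-t}.\tag{3}$$
Also, the $i$th largest of these values $J_e$ is at most $1/\sqrt i$. So
$$\sum_{e\text{ out of }x}J_e^2\le1+\ln n.\tag{4}$$

#### Step 2: Random walks along the flow

For $x\in B$, put $b(x)=\eta N/|L_{|x|}|$, so that $\beta\le b(x)\le\sqrt n$. This describes a uniform flow of value $\eta N$ through $B$. On an edge $e=(x,y)$ inside $B$ it carries
$$b_e=b(x)/d^+(x)=b(y)/d^-(y).$$
Let $r(x)=b(x)+a'(x)$ and $S(x)=j(x)+r(x)$. By flow conservation, also $S(x)=a(x)+b(x)+\sum_{e\text{ into }x}J_e$.

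An *upward walk* that is active at $x\in B$ does one of the following.

- With probability $J_e/S(x)$, it takes a *guided* step along the outgoing edge $e$.
- With probability $b(x)/S(x)$, it takes a *free* step, to a uniformly chosen upper neighbor.
- With probability $a'(x)/S(x)$, it takes a free step that is declared *final*.

The walk stops after a final step or on leaving $B$, and otherwise stays active. Its last step is therefore always free.

*Downward walks* are defined in the same way, using incoming edges and with $a$ in place of $a'$. All definitions and claims in this step apply to them by symmetry.

Fix $x$ and omit it from the notation. The probability $q_e$ that a walk active at $x$ uses the edge $e$ satisfies
$$\frac{q_e}p\le u_e+\frac{3r}{\Delta S},\qquad\text{where }u_e=\frac{J_e}{pS}.$$
Since $j\le S$, for $0\le t\le1$ we get
$$\sum_eJ_e\big((1+q_e/p)^t-1\big)\le\sum_eJ_e\big((1+u_e)^t-1\big)+\frac{3r}\Delta.\tag{5}$$

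**Claim 5.2.** *The left side of (5) is at most $3r/4$ for $t=s$, and at most $r/4$ for $t=1-\alpha$.*

**Proof.** Note that $3r/\Delta\le r/8$ and $S\ge r\ge\beta$.

For $t=s$, use $(1+u)^s\le(1+\sqrt u)^{2s}\le1+2s\sqrt u$. By (3) and (2), the sum on the right of (5) is at most
$$4s\sqrt{j/(pS)}\le4s/\sqrt p\le\beta/2.$$

For $t=1-\alpha$, case (a) is trivial. In case (b), use $(1+u)^t\le1+u^t$. By (3) and $\alpha\le\frac12$, the sum is at most
$$\frac{j^\alpha}{\alpha(pS)^{1-\alpha}}\le\frac{\beta}{\alpha(p\beta^2)^{1-\alpha}}=\frac{\beta}{\alpha^\alpha\,144^{1-\alpha}}\le\frac{\beta}{12e^{-1/e}}\le\frac\beta8.\qquad\square$$

Give a guided step along $e$ the *factor* $(1+q_e/p)^\alpha\ge1$, and give every free step the factor $\gamma$. For a walk $P$, let $M(P)\ge1$ be the largest product of factors over an initial segment of $P$, including the empty segment.

**Claim 5.3.** *From every starting vertex, $\Pr[M(P)>u]\le u^{-\lambda}$ for all $u\ge1$.*

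**Proof.** By Claim 5.2 and (2), the $\lambda$th power of the next factor has conditional expectation at most $(j+3r/4+e^{-5}r)/S\le1$. So the $\lambda$th power of the running product is a nonnegative supermartingale starting at 1. Apply the maximal inequality. □

Now let $P,P'$ be independent upward walks from vertices $x,x'$ in the same layer of $B$. Let $\tau$ be the least $t\ge1$ such that after $t$ steps both are active at the same vertex, with $\tau=\infty$ if there is none. Let $k$ be the number of free steps among the first $\tau$ steps of $P$. Note that $\tau=\infty$ implies $k\ge1$. Put
$$\theta=6\ell/n,\qquad\zeta=\sum_{i\ge1}(\theta/\gamma)^i.$$
Since $\gamma\ge n^{-1/5}$, both $\theta/\gamma$ and $\zeta/\gamma$ are $o(1)$.

**Claim 5.4.** *We have $\mathbb E[\mathbf 1\{\tau<\infty,\,k\ge1\}\,\gamma^{-k}]\le\zeta\Pr[k\ge1]$. The same holds conditioned on the first step of $P$ being free.*

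**Proof.** If $x'$ has more than $\ell$ ones that $x$ lacks, then $\tau=\infty$. Otherwise condition on all of $P'$. Let $D$ be the set of coordinates that are 0 in $x$ and 1 at the end of $P'$. Then $|D|\le2\ell$. If $\tau<\infty$, the first $\tau$ steps of $P$ all have directions in $D$.

Whether step $t$ of $P$ is free, and whether $t\le\tau$, are both decided before its direction is drawn. The direction of a free step lies in $D$ with conditional probability at most $2\ell/(n/3)=\theta$. Hence
$$\Pr[\tau<\infty,\,k\ge i]\le\theta^i\Pr[k\ge1]\quad\text{for all }i\ge1.$$
Multiply by $\gamma^{-i}$ and sum. □

The next claim is the central estimate.

**Claim 5.5.** *Let $X=p^{-|P\cap P'|}/M(P)$. Then $\mathbb EX\le2$.*

**Proof.** We use induction on the layer, starting from the top of $B$. Write $X'$ for the same quantity computed for the remainders of the two walks, from a later time at which both are active. By the Markov property and the induction hypothesis, its conditional expectation is at most 2. (In the top layer both walks stop after one step, so no hypothesis is needed.)

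*Case 1: $x\ne x'$.* No edge is shared in the first $\tau$ steps. Thus $X\le1$ if $\tau=\infty$. Otherwise $X\le\gamma^{-k}X'$, with $X'$ taken at time $\tau$. By Claim 5.4,
$$\mathbb EX\le2\Pr[k=0]+(1+2\zeta)\Pr[k\ge1]\le2.$$

*Case 2: $x=x'$.* Suppose the first step of $P$ is guided along $e$. The walk $P'$ shares this edge with probability $q_e$. Take $X'$ at time 1, and set $X'=1$ if $P'$ has stopped. Then
$$X\le p^{-\mathbf 1\{e\in P'\}}\,(1+q_e/p)^{-\alpha}X'.$$
The conditional expectation of $X$ is therefore at most $2(1+q_e/p)^{1-\alpha}$.

Suppose instead that the first step of $P$ is free. It is shared with probability at most $3/n$, and then the conditional expectation of $X$ is at most $2/(p\gamma)$. When it is not shared, the bounds on $X$ from Case 1 apply, and by Claim 5.4 this event contributes at most $1+2\zeta$. The total is at most $6/(\Delta\gamma)+1+2\zeta\le3/2$.

Averaging over the first step and using Claim 5.2,
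$$\mathbb EX\le\frac{2(j+r/4)+3r/2}{S}=2.\qquad\square$$

#### Step 3: A measure on routes

Consider the following experiment, of total weight $m$. Choose $v_1\in B$ with weight $a(v_1)$, choose a uniform lower neighbor $z$ of $v_1$, and run an upward walk from $v_1$.

A *route* is an outcome whose walk ends with a final step. It is a path $R=(z,v_1,\dots,v_t,z')$, with each inner edge $e_i=(v_i,v_{i+1})$ marked guided or free. Its weight is
$$\mu(R)=\frac{a(v_1)}{d^-(v_1)}\cdot\frac{\prod_{i<t}F_i}{\prod_{i\le t}S(v_i)}\cdot\frac{a'(v_t)}{d^+(v_t)},\tag{6}$$
where $F_i=J_{e_i}$ for a guided edge and $F_i=b_{e_i}$ for a free one.

Formula (6) is symmetric. The same weights therefore arise from the reverse experiment, which chooses $v_t$ with weight $a'(v_t)$, a uniform upper neighbor $z'$, and a downward walk from $v_t$.

By induction from the bottom layer, the outcomes whose walk is active at $x$ have total weight at most $S(x)$. Indeed, if this holds in the layer below $x$, then an edge $e$ into $x$ brings active weight at most $J_e+b_e$, and weight $a(x)$ starts at $x$.

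An outcome fails to be a route only by taking a non-final free step out of the top layer of $B$. Such outcomes have weight at most the sum of $b$ over that layer, which is $\eta N\le m/96$.

Let $P_i^\uparrow$ and $P_i^\downarrow$ be the upward and downward walks from $v_i$ that are contained in $R$. Call $R$ *good* if:

1. $g(z)=1$ and $g(z')=0$;
2. $M(P_1^\uparrow)\le1/\gamma$ and $M(P_t^\downarrow)\le1/\gamma$;
3. in case (b) only, $M(P_i^\uparrow)\le n^{2\alpha}$ and $M(P_i^\downarrow)\le n^{2\alpha}$ for all $i$.

Each edge is the first edge with weight at most $3/n$, and the last edge with weight at most $3/n$. Since $g(v_1)=1$ and $g(v_t)=0$, Condition 1 fails with weight at most $6\,\iota(g)N$. Now apply Claim 5.3 and the Markov property in both experiments. Condition 2 fails with weight at most $2e^{-5}m$, and Condition 3 with weight at most $2\ell m/n$. Hence
$$\mu(\text{good routes})\ge0.9\,m-6\,\iota(g)N.\tag{7}$$

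#### Step 4: Passing to the subgraph

Let $w(R)=\mu(R)p^{-|R|}$ if $R$ is good and all its edges lie in $H$. Otherwise let $w(R)=0$. By (R2), good routes satisfy
$$\mathbb E\,w(R)=\mu(R),\qquad\mathbb E[w(R)w(R')]\le\mu(R)\mu(R')\,p^{-|R\cap R'|}.\tag{8}$$
Let $W(z)$ be the total of $w$ over routes that start or end at $z$. Let $W(e)$ be the total over routes that use $e$.

**Claim 5.6.** $\mathbb E\sum_zW(z)^2\le8m$.

**Proof.** By Condition 1, no vertex is both a start and an end of good routes. By symmetry it suffices to bound the contribution of the starts by $4m$. By (8) and Condition 2, that contribution is at most
$$\sum_{(z,v)}\frac{a(v)}{d^-(v)}\cdot\frac3n\sum_{v'}\mathbb E\Big[\mathbf 1\{M(P)\le1/\gamma\}\;p^{-|P\cap P'|-\mathbf 1\{v=v'\}}\Big].$$
Here $v,v'$ range over the upper neighbors of $z$ in $B$, and $P,P'$ are independent upward walks from them. The first factors sum to $m$. So it suffices to show that $\frac3n\sum_{v'}\mathbb E[\cdots]\le4$.

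For $v'=v$, the expectation is at most $2/(p\gamma)$ by Claim 5.5.

For $v'\ne v$, the random variable is at most 1 if $\tau=\infty$, and at most $X/\gamma\le\gamma^{-k-1}X'$ otherwise. By Claims 5.4 and 5.5, its expectation is at most
$$1+\frac2\gamma\big(\Pr[\tau<\infty]+\zeta\big).$$
A meeting requires $P$ to use the direction of the edge $(z,v')$. Since $P$ uses at most $\ell$ directions, $\sum_{v'\ne v}\Pr[\tau<\infty]\le\ell$. Altogether we obtain at most
$$\frac6{\Delta\gamma}+3+\frac6\gamma\Big(\frac\ell n+\zeta\Big)\le4.\qquad\square$$

**Claim 5.7.** $\mathbb E\sum_eW(e)^2\le3c_0\epsilon\kappa N$.

**Proof.** Fix $e=(x,y)$. A route through $e$ splits into a lower part, the edge $e$, and an upper part. By (6), the weights of these routes are dominated by the sum of three measures.

- If $e$ is an inner edge, take mass $J_e+b_e$ times the law of a downward walk from $x$ and an independent upward walk from $y$.
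- If $e$ is the first edge, take mass at most $3/n$ times the law of an upward walk from $y$. The lower part is empty.
- If $e$ is the last edge, take mass at most $3/n$ times the law of a downward walk from $x$. The upper part is empty.

Since $b_e\le3/\sqrt n$, the total mass is at most $J_e+4/\sqrt n$. We claim that
$$\mathbb E\,W(e)^2\le\Gamma\,(J_e+4/\sqrt n)^2,$$
with $\Gamma=n^\ell$ in case (a) and $\Gamma=4n^{4\alpha}/p$ in case (b).

In case (a), this follows from (8) and $p^{-|R\cap R'|}\le n^\ell$. In case (b), fix one of the three measures for each of $R$ and $R'$. The edge $e$ contributes a factor $1/p$. The upper parts contribute at most $2n^{2\alpha}$ in expectation, by Condition 3 and Claim 5.5. The lower parts contribute the same, independently. If either part is empty, the corresponding factor is 1.

Summing over $e$ and using (4) gives at most $\Gamma N(2(1+\ln n)+32)\le3\Gamma N\ln n$. Finally, $\Gamma\ln n\le c_0\epsilon\kappa$. This is an equality in case (b). In case (a) it holds because $n^\ell=N^{o(1)}$ and $\epsilon\ge1/n$. □

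**Proof of Lemma 5.** Fix $H$, and let $f$ attain the minimum in $Y=Y_{g,\kappa}(H)$. A good route in $H$ leads from a 1 of $g$ to a 0 of $g$. So either $f\ne g$ at one of its endpoints, or it contains an edge of $H$ that is violating for $f$. Therefore
$$\sum_Rw(R)\le\sum_{z:\,f(z)\ne g(z)}W(z)+\sum_{e\in H\text{ violating}}W(e).$$
Use $W\le8+W^2/32$ for vertices and $W\le8\kappa+W^2/(32\kappa)$ for edges. This gives
$$\sum_Rw(R)\le8Y+\frac1{32}\sum_zW(z)^2+\frac1{32\kappa}\sum_eW(e)^2.$$
Take expectations, and apply (7), (8) and Claims 5.6 and 5.7:
$$8\,\mathbb EY\ge0.65\,m-\tfrac3{32}c_0\epsilon N-6\,\iota(g)N\ge\tfrac12c_0\epsilon N-6\,\iota(g)N.$$
The last step uses $m\ge0.96\,c_0\epsilon N$. The lemma follows. ∎

## 4 Proofs of the Lower Bounds

Call $H$ *$D$-sparse* if, for every $t\ge1$, it has at most $ND^t$ directed paths of length $t$. Both lower bounds follow from the next proposition.

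**Proposition 6.** *If $2\le D\le n/3$ and $H$ is $D$-sparse, then $\mathrm{err}(H)=\Omega(\rho_n(D))$.*

**Proof.** We treat the two terms of $\rho_n(D)$ separately.

*The term $1/\sqrt n$.* We adapt the construction in [GGLR98, Proposition 4, Item 3]. Of the $Nn/2$ edges of $G_n$, at least $Nn/6$ are missing from $H$. By Chebyshev's inequality, at most $Nn/32$ edges have a tail whose weight is more than $2\sqrt n$ away from $(n-1)/2$. So at least $Nn/8$ missing edges have their tails in a set of at most $5\sqrt n$ layers.

Hence, for some $k$ and $i$, at least $N/(40\sqrt n)$ missing edges leave $L_k$ in direction $i$. Let $f(x)=1$ if $x$ is the tail of one of these edges, or if $x$ has more than $k$ ones outside coordinate $i$. Let $f(x)=0$ otherwise. The violating edges of $f$ in $G_n$ are exactly the chosen missing edges, and they are disjoint. So $f$ is $H$-monotone and $\epsilon_M(f)\ge1/(40\sqrt n)$.

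*The term $1/(\sqrt D\ln D)$.* Let $a=\lfloor n/(16D)\rfloor$ and $K=\ln(4D)$. If $a<256$, then $D=\Omega(n)$ and the first part suffices. So assume $a\ge256$. For a set $A$ of $a$ coordinates, define
$$\varphi(x)=K\sum_{i\notin A}\big(x_i-\tfrac12\big)-\sum_{i\in A}\big(x_i-\tfrac12\big)=K\,U(x)-V(x).$$
Let $\psi(x)$ be the maximum of $\varphi(z)$ over all $z$ from which $x$ is reachable in $H$, including $z=x$. Then $\psi\ge\varphi$, and $\psi$ does not decrease along edges of $H$.

**Claim 6.1.** *For some $A$, we have $\mathbb E_x[\psi(x)-\varphi(x)]\le1$.*

**Proof.** Choose $A$ uniformly. A directed path of length $t$ from $z$ to $x$ uses $t$ distinct directions, and
$$e^{\varphi(z)-\varphi(x)}\le\prod_{i\text{ used}}\big(e^{-K}+e\cdot\mathbf 1\{i\in A\}\big).$$
Expand the product and use $\Pr[I\subseteq A]\le(a/n)^{|I|}$. The expectation is at most $(e^{-K}+ea/n)^t\le(2D)^{-t}$.

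Now $\psi(x)-\varphi(x)$ is at most the sum of $e^{\varphi(z)-\varphi(x)}$ over all paths of positive length in $H$ that end at $x$. By sparsity, the average of this sum over $x$ and $A$ is at most $\sum_{t\ge1}2^{-t}=1$. □

Fix such an $A$. Choose $T$ uniformly in $[-2K\sqrt n,\,2K\sqrt n]$, and let
$$f=\mathbf 1\{\psi\ge T\},\qquad f_0=\mathbf 1\{\varphi\ge T\}.$$
Then $f$ is $H$-monotone, and $\mathbb E_T\,\mathrm{dist}(f,f_0)\le1/(4K\sqrt n)$ by Claim 6.1.

**Claim 6.2.** $\mathbb E_T\,\epsilon_M(f_0)\ge\frac3{16}\sqrt a\,/\,(4K\sqrt n)$.

**Proof.** The function $\chi=\mathrm{sign}(V)\in\{-1,0,1\}$ is monotone and has mean zero. By Harris's inequality, $\mathbb E[h\chi]\ge0$ for every monotone $h$. Hence
$$\mathrm{dist}(f_0,h)\ge\mathbb E[(h-f_0)\chi]\ge-\mathbb E[f_0\chi].$$
Since $V$ is symmetric and independent of $U$, it follows that
$$\epsilon_M(f_0)\ge\tfrac12\Pr_x\big[KU-|V|<T\le KU+|V|\big].$$

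With probability at least $3/4$ we have $|U|\le\sqrt n$. In that case the interval of radius $\min\{|V|,\sqrt n\}$ around $KU$ lies in the range of $T$. Therefore
$$\mathbb E_T\,\epsilon_M(f_0)\ge\frac34\cdot\frac{\mathbb E\min\{|V|,\sqrt n\}}{4K\sqrt n}.$$
We have $\mathbb EV^2=a/4$ and $\mathbb EV^4\le3(a/4)^2$, so Hölder's inequality gives $\mathbb E|V|\ge\sqrt{a/12}$. Also $\min\{y,\sqrt n\}\ge y-y^2/(4\sqrt n)$ and $a\le n/32$. Together these give $\mathbb E\min\{|V|,\sqrt n\}\ge\sqrt a/4$. □

Thus, for some $T$,
$$\epsilon_M(f)\ge\frac{\frac3{16}\sqrt a-1}{4K\sqrt n}\ge\frac{\sqrt a}{32K\sqrt n}=\Omega\Big(\frac1{\sqrt D\,\ln D}\Big).\qquad∎$$

**Proof of Theorem 2.** A subgraph with out-degrees at most $\Delta$ is $\Delta$-sparse. Apply Proposition 6. ∎

**Proof of the lower bound in Theorem 1.** Let $D=2\Delta/3$, so that $2\le D\le n/3$. By Proposition 6 it suffices to show that $H$ is $D$-sparse with high probability.

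Let $Z_t$ count the directed paths of length $t$ in $H$. The graph $G_n$ has at most $N(n/2)^t$ such paths, so
$$\mathbb EZ_t\le N(\Delta/2)^t=(3/4)^tND^t.$$
For $t>\sqrt n$, Markov's inequality gives $\Pr[Z_t>ND^t]\le(3/4)^t$.

For $t\le\sqrt n$, a path shares an edge with at most $t^2n^t$ paths of length $t$. By (R2), edge-disjoint paths have nonpositive covariance. So $\mathrm{Var}\,Z_t\le t^2n^t\,\mathbb EZ_t$, and Chebyshev's inequality gives $\Pr[Z_t>ND^t]\le16t^2n^t/N$.

These probabilities sum to $o(1)$. ∎
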